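# THE HÖLDER EXPONENT OF SOLUTION BRANCHES OF GENERALIZED SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we consider generalized set-valued mixed variational inequalities in Hilbert space whose set-valued perturbations have compact convex values and depend in a Lipschitz manner on two real parameters. Under the usual contraction hypotheses, a constant $\kappa<1$ measures the strength of these perturbations. For small $\kappa$ we construct a single-valued branch of solutions which is Hölder continuous with exponent $1-C\kappa^4$. For every $\kappa\in(0,1)$ we give a problem in $\ell^2$ having no branch with exponent greater than $1-c\kappa^4/\log(2/\kappa)$. Thus the best exponent for this class is $1-\kappa^{4+o(1)}$ as $\kappa\to0$.

2020 Mathematics Subject Classification: 49J40, 49K40, 47H04, 54C65.

Key words and phrases: set-valued mixed variational inequality, sensitivity analysis, set-valued contraction, Hölder selection.

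## 1. Introduction

Zhao, Liu and Kang [18] solved a strongly monotone mixed variational inequality with Lipschitz set-valued perturbations by reducing it to a contraction. For single-valued data such arguments also show that the solution is a Lipschitz function of the parameters (see [2], [16]). For set-valued data they show that the solution *set* is Lipschitz in the Hausdorff metric [8], [10]. We ask how regularly one solution can be chosen from this set.

For convex values a continuous choice exists by Rybiński [15]; see also Ricceri [14]. In $\mathbb R^n$ the Steiner point gives a Lipschitz choice if the perturbation is small in terms of $n$. Lipschitz selection theorems, however, have constants depending on the dimension, and infinite-dimensional spaces have no Lipschitz substitute for the Steiner point [1], [4], [13].

We treat two parameters and compact convex values. Let $\alpha(\kappa)$ be the supremum of the Hölder exponents of branches that can be guaranteed under Assumption 2.1 below, with coupling constant $\kappa$. We prove that, for all small $\kappa>0$,
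$$\frac{c\,\kappa^4}{\log(2/\kappa)}\le 1-\alpha(\kappa)\le C\kappa^4, \tag{1.1}$$
where $c,C>0$ are absolute. Hence an arbitrarily weak set-valued perturbation can force every branch to lose a power of regularity, although Lipschitz branches exist along each segment of parameters. The same bounds hold for the fixed points of compact convex-valued $\kappa$-contractions with two parameters.

Both bounds come from area. Roughly, choosing points from convex sets across $k$ scales can multiply area by $\sqrt k$, and need not multiply it by more. The contraction multiplies area by $\kappa^2$. The two effects balance when $k$ is about $\kappa^{-4}$.

We borrow Moreau's successive projections [11], the idea of velocity averaging [5] and the kinematics of a chain of trailers [7]. The use of area to obstruct Hölder maps goes back to Gromov [6]. The passage from fillings of loops to Hölder maps adapts a construction of Wenger and Young [17].

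## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $d_H$ is the Hausdorff metric and $P=[0,1]^2$. We write $CB(H)$ for the nonempty closed bounded subsets of $H$ and $KC(H)$ for the nonempty compact convex ones. Take $g:H\to H$, $N:H^3\to H$, $M:H\to CB(H)$, $S,T:P\times H\to KC(H)$ and $\phi:H\times H\to\mathbb R\cup\{+\infty\}$, where each $\phi(\cdot,x)$ is proper, convex and lower semicontinuous. For $\lambda\in P$ we seek $x\in H$, $u\in Mx$, $w\in S(\lambda,x)$ and $z\in T(\lambda,x)$ with $\phi(g(x),x)<\infty$ and
$$\langle N(u,w,z),y-g(x)\rangle\ge\phi(g(x),x)-\phi(y,x),\qquad y\in H. \tag{2.1}$$
For fixed $\lambda$ this is the problem of [18].

If $g=M=I$, $\phi=0$, $N(u,w,z)=u-(w+z)/2$ and $S=T=G$, then (2.1) becomes
$$x\in G(\lambda,x). \tag{2.2}$$

**ASSUMPTION 2.1.** (i) $g$ is $r$-strongly monotone and $s$-Lipschitz. The mapping $N$ is Lipschitz in its three arguments with constants $a,\beta,\gamma>0$.

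(ii) $M$ is $q$-Lipschitz for $d_H$, and $\langle N(u,w,z)-N(u',w,z),x-x'\rangle\ge b\|x-x'\|^2$ for $u\in Mx$, $u'\in Mx'$ and all $w,z$, where $b>0$.

(iii) $S$ and $T$ are Lipschitz for $d_H$, with constants $h,d>0$ in the variable $x$.

(iv) For some $\rho>0$ and $\mu\ge0$, the resolvents $J^x=(I+\rho\,\partial\phi(\cdot,x))^{-1}$ satisfy $\|J^xy-J^{x'}y\|\le\mu\|x-x'\|$ for all $x,x',y$, and
$$\theta_0=2\sqrt{1-2r+s^2}+\mu+\sqrt{1-2\rho b+\rho^2a^2q^2}<1,\qquad \kappa=\frac{\rho(\beta h+\gamma d)}{1-\theta_0}<1 .$$
We call $\kappa$ the *coupling constant*.

**REMARK 2.1.** The last two inequalities are the condition $\theta<1$ of [18], after restoring the term $\mu$. That term occurs in (3.7) of [18] but is omitted from the final constant.

**DEFINITION 2.1.** A *branch* is a mapping $\lambda\mapsto x(\lambda)$ such that each $x(\lambda)$ solves the problem at $\lambda$, with suitable $u,w,z$.

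**DEFINITION 2.2.** A *$\kappa$-family* is a mapping $G:P\times H\to KC(H)$ such that
$$d_H(G(\lambda,x),G(\lambda',x'))\le|\lambda-\lambda'|+\kappa\|x-x'\|.$$
We denote the solution set of (2.2) by $\Sigma(\lambda)$, and put $\Sigma(Q)=\bigcup_{\lambda\in Q}\Sigma(\lambda)$.

**LEMMA 2.1.** *For a $\kappa$-family with $0<\kappa<1$, problem (2.2) satisfies Assumption 2.1 with coupling constant $\kappa$. Conversely, under Assumption 2.1 there are a Lipschitz mapping $X:H^2\to H$ and a $\kappa$-family $G$ on $H^2$, for an equivalent Hilbert norm, such that $(x,u,w,z)$ solves (2.1) exactly when $(w,z)\in G(\lambda,(w,z))$, $x=X(w,z)$ and $u\in Mx$.*

PROOF. For the first assertion take $\rho=1$ and $\mu=0$, so that $\theta_0=0$.

For the second, we observe as in [9] that $N(Mx,w,z)$ is a single point. Indeed, let $u,u'\in Mx$ and $v=N(u,w,z)-N(u',w,z)$. Choose $u_t\in M(x+tv)$ with $u_t\to u'$ as $t\downarrow0$. Then $\langle N(u_t,w,z)-N(u,w,z),v\rangle\ge0$, and the limit gives $v=0$.

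By the definition of the resolvent, inequality (2.1) is equivalent to
$$x=x-g(x)+J^x[g(x)-\rho N(Mx,w,z)].$$
The mappings $I-g$ and $I-\rho N(M\cdot,w,z)$ have as Lipschitz constants the two square roots in $\theta_0$. So the right side is a $\theta_0$-contraction in $x$. Its fixed point $X(w,z)$ satisfies
$$\|X(w,z)-X(w',z')\|\le\frac{\rho}{1-\theta_0}\big(\beta\|w-w'\|+\gamma\|z-z'\|\big).$$
Put $G(\lambda,(w,z))=S(\lambda,X(w,z))\times T(\lambda,X(w,z))$ and $\|(w,z)\|^2=\frac\beta h\|w\|^2+\frac\gamma d\|z\|^2$. By the Cauchy–Schwarz inequality, $G$ is $\kappa$-Lipschitz in $(w,z)$. Multiplying the norm by a small constant makes it $1$-Lipschitz in $\lambda$. $\square$

From now on we work with $\kappa$-families, and the other letters of Assumption 2.1 are free for new uses. The symbols $c,C$ denote positive absolute constants which may change from line to line. We use Fan's theorem [3]: a mapping with closed graph from a nonempty compact convex subset of a Banach space to its nonempty convex subsets has a fixed point.

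**LEMMA 2.2.** *Let $G$ be a $\kappa$-family with $\kappa\le1/4$.*

(i) *Each $\Sigma(\lambda)$ is nonempty, and each of its points is within $\frac43|\lambda-\lambda'|$ of a point of $\Sigma(\lambda')$.*

(ii) *There is a compact convex set $K\supset\Sigma(P)$ with $G(P\times K)\subset K$.*

(iii) *Any $a\in\Sigma(\lambda)$ and $a'\in\Sigma(\lambda')$ are joined by a curve $y(t)\in\Sigma((1-t)\lambda+t\lambda')$, $0\le t\le1$, with Lipschitz constant $A=2\|a-a'\|+4|\lambda-\lambda'|$.*

PROOF. (i) Nadler's iteration [12] with nearest points, started at $a$, converges to a point of $\Sigma(\lambda')$ within $\operatorname{dist}(a,G(\lambda',a))/(1-\kappa)$ of $a$.

(ii) A closed ball $K_0$ about $0$ of large radius $r$ contains $\Sigma(P)$ and $G(P\times K_0)$. Let $K_{j+1}$ be the closed convex hull of $G(P\times K_j)$. These sets decrease and contain $\Sigma(P)$. By induction, $K_j$ lies within $\kappa^jr$ of a compact set. Take $K=\bigcap K_j$.

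(iii) The $A$-Lipschitz curves in $K$ from $a$ to $a'$ form a nonempty compact convex set. For such a curve $y$, the mapping $t\mapsto G((1-t)\lambda+t\lambda',y(t))$ is $b$-Lipschitz, where $b=|\lambda-\lambda'|+\kappa A$. Successive nearest points on fine partitions and the Arzelà–Ascoli theorem give $b$-Lipschitz selections $z_0,z_1$ with $z_0(0)=a$ and $z_1(1)=a'$. The selection $(1-t)z_0+tz_1$ has Lipschitz constant at most $2b+\|a-a'\|\le A$. Apply Fan's theorem to the mapping which assigns to $y$ all $A$-Lipschitz selections from $a$ to $a'$. $\square$

The next lemma is standard; compare [1, Chapter 9].

**LEMMA 2.3.** *If $A,A'\in KC(H)$ meet the closed ball $B(a,r)$, $r>0$, then*
$$d_H(A\cap B(a,2r),A'\cap B(a,2r))\le4d_H(A,A').$$

PROOF. Let $\delta=d_H(A,A')$ and $x\in A\cap B(a,2r)$. Choose $y,b\in A'$ with $\|y-x\|\le\delta$ and $\|b-a\|\le r$. Then $(ry+\delta b)/(r+\delta)$ belongs to $A'\cap B(a,2r)$ and is within $4\delta$ of $x$. $\square$

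## 3. Existence result

In this section, we construct a Hölder branch. For a mapping $z$ on the grid $(\mathbb Z/R\mathbb Z)^2$, let $\|dz\|^2$ be the sum of $\|z(x)-z(x')\|^2$ over all edges $xx'$. For a set-valued mapping $F$, define $\|dF\|$ in the same way using $d_H$.

**LEMMA 3.1.** *For $R\ge4$, every $F:(\mathbb Z/R\mathbb Z)^2\to KC(H)$ has a selection $z$ with $\|dz\|\le C(\log R)^{1/4}\|dF\|$.*

PROOF. Extend $F$ to $(\mathbb R/R\mathbb Z)^2$ so that it is constant on unit cells. The triangle inequality gives
$$\int d_H(F(x+v),F(x))^2\,dx\le C(1+|v|^2)\|dF\|^2,\qquad v\in\mathbb R^2. \tag{3.1}$$
We shall project along a random path which bends slightly at every scale. Put $L=\lceil2\log_2R\rceil$, $\theta=L^{-1/2}$ and $\rho_k=1-2^{-k}$. Let $U,U_0^k,W_n,W_n^k$ ($1\le k\le L$, $n\ge1$) be independent standard Gaussian vectors in $\mathbb R^2$. Let $\mathcal F_n$ be generated by $U$, the $U_0^k$ and the $W_j,W^k_j$ with $j\le n$. Define $Y_0=0$ and
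$$U_n^k=\rho_kU_{n-1}^k+\sqrt{1-\rho_k^2}\,W_n^k,\qquad Y_n-Y_{n-1}=U+W_n+\theta\sum_{k=1}^LU_n^k .$$
Then $\mathbb E|Y_n-Y_{n-1}|^2=6$.

Let $Z_0$ be a selection of $F$ which is constant on cells, and let $Z_n(x)$ be the projection of $Z_{n-1}(x)$ onto $F(x+Y_n)$. Put $D_0=Z_0$ and $D_n=Z_n-Z_{n-1}$. By (3.1), $\mathbb E\int\|D_n\|^2\le C\|dF\|^2$ for $n\ge1$. For $0<q<1$, convexity gives
$$\zeta(x):=(1-q)\sum_{n\ge0}q^n\,\mathbb EZ_n(x-Y_n)\in F(x).$$
At a frequency $\xi\in(2\pi/R)\mathbb Z^2$ we have
$$\hat\zeta(\xi)=(1-q)\sum_{n\ge0}q^n\,\mathbb E\big[\hat D_n(\xi)e^{-i\xi\cdot Y_n}m_n\big],\qquad m_n=\sum_{j\ge0}q^j\,\mathbb E\big[e^{-i\xi\cdot(Y_{n+j}-Y_n)}\mid\mathcal F_n\big].$$
All $m_n$ have the same law. We claim that, for $t=|\xi|>0$,
$$\mathbb E|m_0|^2\le\frac{C}{\theta\min(t,1)^2}. \tag{3.2}$$

Put $u=\xi\cdot U/t$ and $b_j=\theta\sum_k\rho_k^j\,\xi\cdot U_0^k/t$. Given $\mathcal F_0$, the variable $\xi\cdot Y_j/t$ is Gaussian with mean $ju+b_1+\dots+b_j$ and variance
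$$\sigma_j^2=j+\theta^2\sum_k(1-\rho_k^2)\sum_{l=1}^j(1+\rho_k+\dots+\rho_k^{l-1})^2 .$$
Hence
$$m_0=\sum_{j\ge0}A_je^{-it(ju+b_1+\dots+b_j)},$$
where $A_j=q^je^{-t^2\sigma_j^2/2}$ decreases from $A_0=1$. If $t\ge1$, then $|m_0|\le3$.

Let $t<1$, and choose $J=2^k$ with $1\le\theta tJ<2$. Since $t\ge2\pi/R$, we have $1\le k\le L$. The term with this $k$ gives $\sigma_j^2\ge\theta^2J(j-J)/4$. Therefore $A_j\le2e^{-j/(8J)}$ and $|m_0|\le CJ$.

Put $\omega=e^{-it(u+b_J)}$. Comparing each term of $m_0$ with $\omega$ times the preceding term, we get
$$|1-\omega|\,|m_0|\le2+B,\qquad B=t\sum_{j\ge1}A_j|b_j-b_J| .$$
Now $\mathbb E(b_j-b_{j+1})^2=\theta^2\sum_k4^{-k}\rho_k^{2j}\le C\theta^2/j^2$. It follows that
$$(\mathbb EB^2)^{1/2}\le Ct\theta\sum_{j\ge1}e^{-j/(8J)}\big(1+|\log(j/J)|\big)\le C .$$
The two bounds on $m_0$ give $|m_0|\le C(1+B)/(J^{-1}+|1-\omega|)$. The variable $u$ is independent of $(B,b_J)$, and $tu$ modulo $2\pi$ has density at most $C/t$. Integrating first in $u$, we obtain $\mathbb E|m_0|^2\le CJ/t$. This proves (3.2).

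By (3.2), the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_{l=1}^2\int\|\zeta(x+e_l)-\zeta(x)\|^2dx\le\frac C\theta\Big(\|dF\|^2+(1-q)\int\|Z_0\|^2\Big).$$
The averages of $\zeta$ over the cells form a selection $z$, and $\|dz\|^2$ is at most the left side. Let $q\to1$ and use compactness. $\square$

**DEFINITION 3.1.** A *net* is a finite connected graph with positive edge lengths and the path metric, embedded in a closed disc so that the following holds. The boundary circle is a cycle of length $1$, identified with $\mathbb R/\mathbb Z$ by arc length, and every face is bounded by a simple cycle. We denote the lengths of the face boundaries by $b_i$.

**LEMMA 3.2.** *There is $\kappa_0\in(0,1/4]$ such that for each $\kappa\in(0,\kappa_0]$ there are a number $p$ with $2<p\le\min(3,2+C\kappa^4)$ and finitely many nets, each satisfying*
$$\sum_ib_i^p\le10^{-6}, \tag{3.3}$$
*with the following property. Let $G$ be a $\kappa$-family, $Q\subset P$ a square of side $s$, and $\gamma:\mathbb R/\mathbb Z\to\Sigma(Q)$ an $\ell$-Lipschitz loop, where $s\le\kappa\ell$. Then $\gamma$ extends to a $6\ell$-Lipschitz mapping of one of these nets into $\Sigma(Q)$.*

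PROOF. Let $n\ge10$ be an absolute integer, to be fixed at the end, and let $R$ be a multiple of $4n$. Put $a_j=\gamma(j/n)$ for $0\le j<n$, and let $\chi_j$ be the piecewise linear hat functions at the points $j/n$. Let $\psi:\mathbb R/\mathbb Z\to[0,1]$ be $4$-Lipschitz, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. On $(\mathbb Z/R\mathbb Z)^2$ define
$$\omega_j(x)=\psi(x_2/R)\chi_j(x_1/R)+(1-\psi(x_2/R))\mathbf 1_{j=0},\qquad g=\sum_j\omega_ja_j .$$
The $\omega_j$ form a partition of unity. Across an edge $g$ changes by at most $2\ell/R$, so $\|dg\|\le3\ell$. With $K$ from Lemma 2.2, consider the nonempty compact convex set
$$\mathcal Y=\{y:(\mathbb Z/R\mathbb Z)^2\to K:\ \max\|y-g\|\le\ell/n,\ \|d(y-g)\|\le\ell/n\}.$$

Let $\lambda_0$ be the centre of $Q$, let $y\in\mathcal Y$, and put $F(x)=G(\lambda_0,y(x))$. Then $\|dF\|\le4\kappa\ell$ and $\operatorname{dist}(a_j,F(x))\le s+\kappa\ell\le2\kappa\ell$. Lemmas 2.3 and 3.1 give selections $z_j$ of $F\cap B(a_j,4\kappa\ell)$ with $\|dz_j\|\le C\kappa\ell(\log R)^{1/4}$. Hence $z=\sum\omega_jz_j$ is a selection of $F$. Since $z-g=\sum\omega_j(z_j-a_j)$ and $\|d\omega_j\|\le2n$,
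$$\max\|z-g\|\le4\kappa\ell,\qquad\|d(z-g)\|\le C_n\kappa\ell(\log R)^{1/4},$$
where $C_n\ge4$ depends only on $n$.

Take for $R$ the largest multiple of $4n$ with $C_n\kappa(\log R)^{1/4}\le1/n$. For small $\kappa$ it exists and $\log R\ge c\kappa^{-4}$. Then $z\in\mathcal Y$. Apply Fan's theorem to the mapping which assigns to $y$ all selections of $F$ in $\mathcal Y$. We get $y\in\mathcal Y$ with all values in $\Sigma(\lambda_0)$.

Let $\ell\rho_e$ be the norm of the change of $y-g$ across the edge $e$, so that $\sum\rho_e^2\le n^{-2}$. The sum of $\rho_e$ over the horizontal edges is at most $R/n$. Thus there are a lower row with $0\le x_2<R/4$ and an upper row with $R/2\le x_2<3R/4$, along each of which $\sum\rho_e\le4/n$.

Draw the cylindrical grid between these rows as an annulus inside the disc, with the lower row innermost. Give its edge $xx'$ the least positive length in $R^{-2}\mathbb Z$ which is at least $\|y(x)-y(x')\|/\ell$. Join the vertex $x_1=jR/n$ of the upper row, where $g=a_j$, to the boundary point $j/n$ by an edge of length $1/n$. Only finitely many nets arise in this way. Lemma 2.2(iii), applied on each inner edge, extends $\gamma$ and $y$ to a $6\ell$-Lipschitz mapping into $\Sigma(Q)$.

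Since $g$ is constant on the lower row, the central face has perimeter at most $5/n$. Each of the $n$ outer faces has perimeter at most $10/n$. A grid face has perimeter at most $12/R$ plus the sum of its four numbers $\rho_e$. With $p=2+\log n/\log R$, we obtain
$$\sum_i b_i^p\le C(R^{2-p}+1/n)=2C/n .$$
Here $C$ does not depend on $n$, so a large $n$ gives (3.3). $\square$

Put $\alpha=2/p$. For each net $\mathcal N$ of Lemma 3.2, let $s_i$ be the least integer power of $2$ with $s_i^\alpha\ge24b_i$. By (3.3), $\sum(4s_i)^2\le1$. Dyadic squares of sides $4s_i$ can therefore be packed in $P$, in order of decreasing size. In their interiors choose dyadic squares $P_i$ of sides $s_i$. Put $D=P\setminus\bigcup\operatorname{int}P_i$.

There is a Lipschitz mapping $\pi:D\to\mathcal N$ which takes $\partial P$ once around the outer cycle and $\partial P_i$ once around the $i$th face, each at constant speed. To see this, remove a small open disc from every face. The remaining surface is homeomorphic to $D$, with the required matching of boundary circles, and it retracts radially onto $\mathcal N$. A homotopy in collars of the boundary makes the speeds constant. Finally, a finite graph is a Lipschitz neighbourhood retract, so the mapping can be made Lipschitz without changing its boundary values.

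Fix a negative power of two $h\le1/4$ such that, for all our finitely many nets,
$$h\le\min_is_i,\qquad 96\operatorname{Lip}\pi\le h^{\alpha-1}. \tag{3.4}$$

**ALGORITHM 3.1.** By Lemma 2.2, choose a Lipschitz branch $f$ on $\partial P$. Let $B\ge\max(24/h,1/\kappa)$ bound its speed. Call a square $Q$ of side $s$ *admissible* if $f$ is a branch on $\partial Q$ with speed at most $Bs^{\alpha-1}$. Starting with $P$, treat each admissible square $Q$ as follows.

1. Apply Lemma 3.2 to the loop $f|_{\partial Q}$ with $\ell=4Bs^\alpha$, obtaining $u:\mathcal N\to\Sigma(Q)$. Identify $P$ with $Q$ by scaling, and parametrize the outer cycle so that $u\circ\pi=f$ on $\partial Q$.
2. Divide the copy of $D$ into squares of side $hs$. At each vertex $\lambda\notin\partial Q$, choose $f(\lambda)\in\Sigma(\lambda)$ within $2s$ of $u(\pi(\lambda))$, by Lemma 2.2(i).
3. Extend $f$ to the edges not in $\partial Q$ by Lemma 2.2(iii).
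4. Repeat with the *children* of $Q$, namely these small squares and the copies of the $P_i$.

**THEOREM 3.1.** *There are absolute constants $\kappa_0,C>0$ such that, under Assumption 2.1 with $\kappa\le\kappa_0$, problem (2.1) has a branch on $P$ which is Hölder continuous with exponent $1-C\kappa^4$. The corresponding $w(\lambda)$ and $z(\lambda)$ can be chosen with the same regularity.*

PROOF. By Lemma 2.1 it suffices to treat a $\kappa$-family. We first check that the children are admissible. Consider an edge in step 3, and let $\delta$ be the distance between the images of its ends under $\pi$. The speed of $f$ on it is at most
$$\frac{2(6\ell\delta+4s)+4hs}{hs}\le48Bs^{\alpha-1}\frac\delta h+\frac B2 .$$
By (3.4), $\delta/h\le h^{\alpha-1}/96$, so the speed is at most $B(hs)^{\alpha-1}$. Edges in $\partial Q$ satisfy this bound too. On the copy of $\partial P_i$ we have $\delta/h\le b_i/(4s_i)\le s_i^{\alpha-1}/96$, so the speed is at most $B(s_is)^{\alpha-1}$.

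Thus the algorithm defines a branch on the dense union $E$ of the boundaries of all its squares. The children of a square $Q$ of side $s$ have sides between $hs$ and $s/4$. Their boundaries form a connected graph with at most $Ch^{-2}$ edges, on each of which $f$ varies by at most $Bs^\alpha$. Summing over generations, we find that the oscillation of $f$ on $E\cap Q$ is at most $B's^\alpha$, with $B'$ independent of $Q$.

Let $\lambda,\lambda'\in E$ be at distance $t\in(0,1)$. The maximal squares of the construction with side at most $t$ tile $P$ and have sides greater than $ht$. At most $Ch^{-2}$ of them meet the segment $[\lambda,\lambda']$. Hence $\|f(\lambda)-f(\lambda')\|\le Ch^{-2}B't^\alpha$.

So $f$ has an $\alpha$-Hölder extension to $P$, which is a branch because $G$ has closed graph. Finally, $\alpha=2/p\ge1-C\kappa^4$. $\square$

## 4. Optimality result

In this section, we show that the power $4$ in Theorem 3.1 cannot be increased. Let $|a\wedge b|$ be the area of the parallelogram spanned by $a$ and $b$. For a Lipschitz mapping $X$ and an arbitrary mapping $y$ from a square $Q$ into a Hilbert space, put
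$$\operatorname{Area}(X)=\int_Q|\partial_1X\wedge\partial_2X|,\qquad\mathcal A_\varepsilon(y)=\inf\{\operatorname{Area}(X):X\text{ Lipschitz},\ \sup\|X-y\|\le\varepsilon\}.$$
The function $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices. Hence, for mappings into an orthogonal sum,
$$\operatorname{Area}(X_1,\dots,X_k)\ge\sum_j\operatorname{Area}(X_j). \tag{4.1}$$

Let $E$ be a Euclidean space of finite dimension at least $2$, with standard Gaussian measure $\gamma$ and variable $\xi$. No constant below depends on $\dim E$. We regard $L^2=L^2(\gamma;\mathbb C)$ as a real Hilbert space. Let $V$ be the real Gaussian Sobolev space with $\|w\|_V^2=\int(w^2+|\nabla w|^2)\,d\gamma$.

For $w\in V$ define $A_w:E\to L^2(\gamma;\mathbb R)$ by $A_wa=(\xi\cdot a)w$. For $|a|=1$, integration by parts gives $\|A_wa\|^2\le\|w\|^2+2\|A_wa\|\,\|\nabla w\|$. Therefore
$$\|A_w\|\le2\|w\|_V. \tag{4.2}$$

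Fix an integer $m\ge3$. For a unit vector $v\in E$ let
$$w_v(\xi)=\sqrt m\,\exp\big(-m^2(\xi\cdot v)^2/2\big).$$
We have $\|w_v\|^2=m(1+2m^2)^{-1/2}$ and $\|(\xi\cdot v)w_v\|^2=m(1+2m^2)^{-3/2}$. By independence of orthogonal coordinates,
$$\|A_{w_v}a\|^2\le m^{-2}(a\cdot v)^2+|a-(a\cdot v)v|^2. \tag{4.3}$$
The first two derivatives of $e^{-t^2/2}$ are bounded by $1$. So, along a curve of unit vectors,
$$\|(w_v)'\|_V\le(2m^3+m^5)^{1/2}|v'|\le m^3|v'|. \tag{4.4}$$
Let $W$ be the closed convex hull of the $w_v$ in $V$. It is compact, and every $w\in W$ satisfies $0\le w\le\sqrt m$ and $\|A_w\|\le1$.

**LEMMA 4.1.** *For $w\in W$ and $a,b\in E$,*
$$|a\wedge b|\le16m\,|A_wa\wedge A_wb|,\qquad|a|\le16m\|A_wa\|.$$

PROOF. Let $a,b$ span a plane, and let $\Omega$ consist of the $\xi$ whose projection on this plane has norm at least $1$. For every $v$ the plane contains a unit vector $e\perp v$. Hence
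$$\int_\Omega w_v\,d\gamma\ge\gamma\{|\xi\cdot e|\ge1\}\int w_v\,d\gamma\ge\frac1{4\sqrt m}.$$
The resulting bound extends to all $w\in W$. Polar coordinates give
$$\int_\Omega\frac{d\gamma}{(\xi\cdot a)^2+(\xi\cdot b)^2}=\frac1{|a\wedge b|}\int_1^\infty e^{-t^2/2}\frac{dt}t\le\frac1{2|a\wedge b|}.$$
By the Cauchy–Schwarz inequality, $|a\wedge b|\le8m(\|A_wa\|^2+\|A_wb\|^2)$.

Since $w\ne0$, the operator $A_w$ is injective. Choose a basis of the plane whose image is orthonormal. This proves the first inequality for that basis, and hence for every basis. The second follows by taking a unit vector $b\perp a$. $\square$

For $y\in E$ and $r>0$, define a compact convex subset of $E\oplus V\oplus L^2$ by
$$\Gamma_r(y)=\{(y/m,\ rw,\ rwe^{i\xi\cdot y/r}):w\in W\}.$$

**LEMMA 4.2.** *Let $y:Q\to E$ be arbitrary and let $X:Q\to E\oplus V\oplus L^2$ be Lipschitz. If $\operatorname{dist}(X(\lambda),\Gamma_r(y(\lambda)))\le m^{-9}r$ for all $\lambda$, then $\mathcal A_r(y)\le Cm\operatorname{Area}(X)$.*

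PROOF. By scaling, let $r=1$. Write $X=(x/m,\tilde w,f)$. Let $w$ be the projection of $\tilde w$ onto $W$ in $V$, and put $g=fe^{-i\xi\cdot x}-w$. The hypothesis, together with the bound $\|A_{w}\|\le1$ on $W$, gives $|x-y|\le m^{-8}$ and $\|g\|\le2m^{-9}+m^{-8}\le m^{-7}$. Define
$$J=A_w^*A_w,\qquad b=A_w^*\operatorname{Im}(fe^{-i\xi\cdot x})=A_w^*\operatorname{Im}g,\qquad Y=x+J^{-1}b .$$
By Lemma 4.1, $\|J^{-1}\|\le256m^2$. By the same lemma, $J^{-1}A_w^*$ multiplies both lengths and areas by at most $16m$. In particular $|Y-y|\le1$.

We have $\|(\xi\cdot a)(\xi\cdot a')w\|\le\sqrt{3m}\,|a||a'|$. With (4.2), this shows that $\lambda\mapsto(\xi\cdot a)we^{i\xi\cdot x}$ is Lipschitz into $L^2$. So $b$, $J$ and $Y$ are Lipschitz and may be differentiated almost everywhere by the product rule. Denoting a directional derivative by a prime, we get
$$b'\cdot a=\int(\xi\cdot a)\Big[w'\operatorname{Im}g+w\operatorname{Im}(f'e^{-i\xi\cdot x})-(\xi\cdot x')\,w\,(w+\operatorname{Re}g)\Big]d\gamma .$$
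Since $|x'|\le m\|X'\|$ and $\|w'\|_V\le\|X'\|$, it follows that
$$b'=A_w^*\operatorname{Im}(f'e^{-i\xi\cdot x})-Jx'+O(m^{-5}\|X'\|).$$
Also $\|J'\|\le4\|X'\|$ and $|b|\le m^{-7}$. The terms $x'$ cancel in $Y'$, leaving
$$Y'=J^{-1}A_w^*\operatorname{Im}(f'e^{-i\xi\cdot x})+O(m^{-3}\|X'\|).$$
At almost every point choose orthonormal coordinates in which $\partial_1X\perp\partial_2X$. Then $|\partial_1Y\wedge\partial_2Y|\le Cm\|\partial_1X\|\,\|\partial_2X\|=Cm|\partial_1X\wedge\partial_2X|$. Integrate over $Q$. $\square$

The next lemma gives a mapping with Lipschitz constant $3$ all of whose selections multiply area by at least a constant times $m$.

**LEMMA 4.3.** *Let $K\subset E$ be compact, $\varepsilon>0$ and $\eta=m^{-14m^2}\varepsilon$. There are a finite-dimensional Euclidean space $E'$, a mapping $F:E\to KC(E')$ and a linear mapping $\Pi:E'\to E$ of norm at most $1$ with the following properties.*

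(i) *$F$ is $3$-Lipschitz, $\Pi z=y$ for $z\in F(y)$, and $F(0)\subset B(0,C_m\varepsilon)$, where $C_m$ depends only on $m$.*

(ii) *If $y:Q\to K$ and $z(\lambda)\in F(y(\lambda))$ on a square $Q$, then $\mathcal A_\eta(z)\ge c_0m\,\mathcal A_\varepsilon(y)$, where $c_0>0$ is absolute.*

PROOF. For $1\le k\le m^2$ put $r_k=m^{-14(m^2-k)}\varepsilon$ and $\ell_k=m^3r_k$. Given $y\in E$ and unit vectors $v=(v_k)$, attach to $y$ a chain of rods by setting $p_1=y$ and $p_{k+1}=p_k-\ell_kv_k$. Define $\Phi(y,v)\in(E\oplus V\oplus L^2)^{m^2}$ by
$$\Phi_k(y,v)=\big(y/m,\ r_kw_{v_k},\ r_kw_{v_k}e^{i\xi\cdot p_k/r_k}\big).$$
Let $\tilde F(y)$ be the closed convex hull of all $\Phi(y,v)$.

Move $y$ along a segment at unit speed. From any initial position, let the rods follow according to
$$\ell_kv_k'=p_k'-(p_k'\cdot v_k)v_k,\qquad\text{so that}\qquad p_{k+1}'=(p_k'\cdot v_k)v_k .$$
This is a smooth differential equation on a product of spheres, so it has a global solution. Put $\beta_k=\ell_k|v_k'|$. Then $\beta_k^2=|p_k'|^2-|p_{k+1}'|^2$, whence $|p_k'|\le1$ and $\sum\beta_k^2\le1$.

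By (4.3) and (4.4), the squared speeds of the three components of $\Phi_k$ are at most $m^{-2}$, $\beta_k^2$ and $m^{-2}+2\beta_k^2$. Thus $\|\Phi'\|^2\le5$. Taking closed convex hulls does not increase $d_H$, so $\tilde F$ is $3$-Lipschitz.

Next, $|p_k-y|\le\sum_{j<k}\ell_j\le m^{-10}r_k$. Hence $\Phi_k(y,v)$ is within $m^{-10}r_k$ of $\Gamma_{r_k}(y)$. By convexity, so is the $k$th component of every point of $\tilde F(y)$.

The set $\tilde F(K)$ is compact. Choose a finite-dimensional subspace $E'$ which contains all $m^2$ summands $E$ and is within $\eta$ of every point of $\tilde F(K)$. Let $F(y)$ be the orthogonal projection of $\tilde F(y)$ onto $E'$. Let $\Pi$ be $1/m$ times the sum of the components in these summands. Then (i) holds.

For (ii), let $X=(X_k)$ be Lipschitz and within $\eta$ of $z$. Then $X_k$ is within $2\eta+m^{-10}r_k\le m^{-9}r_k$ of $\Gamma_{r_k}(y)$. Since $r_k\le\varepsilon$, Lemma 4.2 gives $\operatorname{Area}(X_k)\ge\mathcal A_\varepsilon(y)/(Cm)$. Sum over the $m^2$ values of $k$ and use (4.1). $\square$

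**THEOREM 4.1.** *There is an absolute constant $c>0$ such that, for every $\kappa\in(0,1)$, some problem (2.1) in $H=\ell^2$ satisfies Assumption 2.1 with coupling constant $\kappa$ and has the following property. If a branch on a square $Q\subset P$ is $\alpha$-Hölder, $0<\alpha\le1$, then*
$$\alpha\le1-\frac{c\,\kappa^4}{\log(2/\kappa)} .$$

PROOF. Put
$$m=\max\big(3,\lceil18/(c_0\kappa^2)\rceil\big),\qquad\sigma=\tfrac\kappa3\,m^{-14m^2},\qquad\varepsilon_j=\sigma^j .$$
Start with $E_0=\mathbb R^2$ and $K_0=P$. Applying Lemma 4.3 to $E_j$, $K_j$ and $\varepsilon_j$, we obtain $E_{j+1}$, $F_j$ and $\Pi_j$. Let $K_{j+1}=\frac\kappa3F_j(K_j)$. On the Hilbert sum $H=\bigoplus_{j\ge0}E_j$ define
$$G(\lambda,x)=\{\lambda\}\times\prod_{j\ge0}\tfrac\kappa3F_j(x_j).$$
The factor with index $j$ lies in the ball of radius $\kappa|x_j|+C_m\varepsilon_j$ about $0$. These radii are square summable, so $G(\lambda,x)\in KC(H)$. By Lemma 4.3(i), $G$ is a $\kappa$-family. By Lemma 2.1, problem (2.2) satisfies Assumption 2.1.

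Let $x=(x_j)$ be an $\alpha$-Hölder branch on $Q$. Then $x_0(\lambda)=\lambda$ and $x_{j+1}\in\frac\kappa3F_j(x_j)$. Lemma 4.3(ii) and scaling give
$$\mathcal A_{\varepsilon_{j+1}}(x_{j+1})\ge(\kappa/3)^2c_0m\,\mathcal A_{\varepsilon_j}(x_j)\ge2\mathcal A_{\varepsilon_j}(x_j). \tag{4.5}$$

These numbers are positive for large $j$. Indeed, if $X$ is Lipschitz and within $\varepsilon_j$ of $x_j$, then $(3/\kappa)^j\Pi_0\cdots\Pi_{j-1}X$ is within $m^{-14m^2j}$ of the identity of $Q$. For large $j$, Brouwer's theorem shows that its image contains the concentric square of half the side. So $\operatorname{Area}(X)\ge(\kappa/3)^{2j}|Q|/4$. By (4.5), there is $a>0$ with $\mathcal A_{\varepsilon_j}(x_j)\ge a2^j$ for all large $j$.

On the other hand, piecewise affine interpolation of $x_j$ on a regular grid of mesh $t$ has error $O(t^\alpha)$ and area $O(t^{2\alpha-2})$, uniformly in $j$. Hence $\mathcal A_{\varepsilon_j}(x_j)=O(\varepsilon_j^{2-2/\alpha})$. Comparing the two rates, we obtain
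$$\frac2\alpha-2\ge\frac{\log2}{\log(1/\sigma)} .$$
Since $\log(1/\sigma)\le C\kappa^{-4}\log(2/\kappa)$, the assertion follows. $\square$

**REMARK 4.1.** Theorems 3.1 and 4.1 prove (1.1). For two parameters, compact convex values and small $\kappa$, Theorem 3.1 strengthens the continuity obtained from [15]. Theorem 4.1 shows that the Lipschitz stability of solution sets in [8] and [10] does not pass to branches, even locally and even for $g=M=I$ and $\phi=0$. For $\kappa\le1/4$, Lemma 2.2(iii) shows that such an example needs at least two parameters.

**REMARK 4.2.** Theorem 4.1 holds for any larger number of parameters, since the extra ones can be ignored. We have not proved Theorem 3.1 for more than two parameters or for noncompact values, and we do not know whether the logarithm in (1.1) can be removed.
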